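# A Buffer of Size O(Rate × Duration) Convexifies Any Number of Non-Preemptive Appliances with Deadlines

Claude

*Autonomous unpublished manuscript*

***Abstract*—Day-ahead energy management combines atomic appliance tasks with continuously controlled Heating, Ventilation and Cooling (HVC). We determine, up to a constant factor, how much energy storage removes the cost of atomicity. Each task has its own load shape and may be shifted anywhere in its own window. It lasts at most $l$ slots, and the upward steps of its load total at most $r$; for a constant or unimodal load, this total is the peak rate. We prove that every fractional schedule can be rounded to an atomic one that meets all deadlines, with cumulative energy error $O(rl)$ and per-slot error $O(r\log^2 2l)$. The constants do not depend on the number of tasks, the number of shapes or the horizon. The rounding takes expected polynomial time in real arithmetic. A lossless battery with these ratings therefore attains the fractional optimum of peak cost exactly, under any prices. Linear HVC devices with enough power reserve can replace the battery, at a bounded temperature deviation. The order $rl$ is optimal: with capacity below $rl/3$, it is NP-hard even to match the optimum of a site that has no battery.**

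***Index Terms*—demand-response, non-preemptive scheduling, energy storage, discrepancy**

## I. Introduction

Demand-Response programs ask households to move consumption away from peak hours. Households accept this only within the limits of their comfort. A washer must run without interruption and finish by a deadline, and a room must stay within a temperature band.

Xiao, Li, Boutaba and Hong [1] formulated these requirements as one mixed problem. It schedules atomic tasks and controls HVC devices so as to minimize the largest cost of any time slot. The guarantee stated for their greedy algorithm contains a factor that grows with the number of overlapping windows.

The two parts of this problem behave very differently. If each task could be split among its start times, the problem with linear HVC devices would be a linear program. With atomic tasks it contains machine minimization, where that linear program has an unbounded integrality gap [2]. However, a continuous device that stores energy can absorb the difference between a fractional plan and an atomic schedule. We ask how large this store must be. It could plausibly grow for three reasons:

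- **Population**: every task adds a rounding error, and tasks of different shapes cannot substitute for one another.
- **Horizon**: a store integrates its input, and long windows couple decisions made at distant times.
- **Resolution**: finer slots create more constraints and more distinct task lengths.

We show that none of them forces it to grow. Let $l$ be the largest duration, and let $r$ be the largest rate, measured as the total rise of a task's load. We make three contributions.

First, any fractional schedule known in advance can be followed by atomic tasks with cumulative error $O(rl)$ and per-slot error $O(r\log^2 2l)$ (Theorem 1). The product $rl$ is an amount of energy and does not change when slots are subdivided.

Second, a lossless battery with these ratings lets the mixed problem be solved with no loss in peak cost. Linear HVC devices that keep a power reserve can play the same role, with a temperature deviation inversely proportional to the total thermal capacity (Theorem 2).

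Third, energy capacity $\Omega(rl)$ and power $\Omega(r\log l)$ are necessary for following fractional plans. Below capacity $rl/3$, matching even the atomic optimum is NP-hard (Theorem 3).

Section II reviews earlier work. Section III proves the rounding theorem, and Section IV applies it to the mixed problem. Section V gives the lower bounds, and Section VI concludes.

## II. Related work

Without storage, the known guarantees for general windows are not constant. For equal rates and prices, Chuzhoy et al. [2] gave an $O(\sqrt{\log m/\log\log m})$-approximation for $m$ tasks, and Yaw [3] recently reduced the exponent to $1/3$. Liu, Liu and Wong [4] treat unequal rates. Our guarantee is of a different kind: we add a resource and lose nothing in the objective.

The usual justification for treating many loads as convex is the Shapley–Folkman lemma [5], applied to demand in [6]. It leaves up to one fractional task per slot, so its error bound grows with the horizon. Error diffusion [7] bounds the accumulated error of discrete devices, but does not enforce task deadlines. The battery models of [8] concern loads whose power can be modulated.

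Sharper bounds come from discrepancy theory. Banaszczyk's theorem [9], with a dyadic decomposition of time, gives $rl$ times a polylogarithm of the horizon. Earliest-deadline rounding, as in the chairman assignment problem [10] and its weighted version [11], gives horizon-free bounds when tasks have a common shape. Applied shape by shape, it pays once per shape, which is of order $rl^2$ already for constant loads. We know of no earlier $O(rl)$ bound. We may start a task anywhere in its window, so our result does not address the support-preserving rounding conjectures discussed in [11], [12].

Our proof borrows several tools. We freeze variables by linear algebra as in Beck and Fiala [13], and round one binary digit at a time as in [14]. We match work to capacity in sorted order as in [15].

The main borrowed tool is Aden-Ali's coupling of three stationary walks [16]. Altschuler and Tikhomirov [17] used it with compactly supported Metropolis walks, where each step has some probability of failure. We choose a density for which the coupling never fails. We then reduce the scheduling problem to independent pieces that this walk can round.

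## III. Algorithm for Tracking a Fractional Schedule

### A. Problem formulation

There are $n$ time slots and $m$ tasks. Task $i$ has a window $[s_i,f_i]$ and a nonzero *shape* $q_i:\mathbb Z\to\mathbb R_{\ge0}$ supported on $\{0,\dots,l_i-1\}$. It may start at any integer $a$ with $s_i\le a\le f_i-l_i+1$, and it then draws $q_i(t-a)$ in slot $t$. Its energy and its rate are

$$E_i=\sum_t q_i(t),\qquad r_i=\frac12\sum_{t\in\mathbb Z}|q_i(t+1)-q_i(t)| .$$

Thus $\max q_i\le r_i$, with equality for unimodal shapes. The tasks of [1] are *rectangular*: they draw $r_i$ in each of $l_i$ slots.

A *fractional schedule* $x$ gives each task a probability distribution $(x_{i,a})_a$ on its allowed starts. Its load is $A_x(t)=\sum_{i,a}x_{i,a}\,q_i(t-a)$. A schedule is *atomic* if every task has a single start. For a finitely supported function $g$, put

$$\mathrm{tot}(g)=\sum_t g(t),\qquad \|g\|_E=\max_t\Big|\sum_{u\le t}g(u)\Big|,\qquad \|g\|_\infty=\max_t|g(t)| .$$

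TABLE I. Problem Parameters

| Symbol | Meaning |
|---|---|
| $r,\ l$ | the largest rate and the largest duration |
| $L$ | the least power of two with $L\ge l$ |
| $\lambda$ | $\log_2 2L$ |
| $B_k$ | block $k$, the slots $kL,\dots,(k+1)L-1$ |
| $M_c$ | $r2^c$, for $c=0,\dots,\lambda-1$ |

A task started in $B_k$ runs inside the *span* $B_k\cup B_{k+1}$, and $E_i\le rL$.

We call $g$ **small** if $\|g\|_E=O(rL)$ and $\|g\|_\infty=O(r\lambda^2)$. Every implied constant in this paper is absolute. Running times count real arithmetic operations, exponentials, logarithms and uniform random draws at unit cost.

### B. The rounding algorithm

The core case is a *two-start instance*. Here task $i$ has two *ends*, at starts $a_i\le b_i$, each with weight $1/2$. An end lies in the block that contains its start. Algorithm 1 chooses one start in $[a_i,b_i]$ for each task. Its steps and terms are defined in Sections III-C to III-E.

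**Algorithm 1** Two-start rounding

1. Change the weights until each task is either settled or has a *light* end, with at most 7 light ends per block.
2. Group the unsettled tasks into *stars* by the block of their other, *heavy*, end. In each star, start a balanced subset at the heavy ends.
3. Assign the remaining tasks to blocks by earliest deadline.
4. Start each of these tasks in or next to its assigned block.

THEOREM 1: *There is an absolute constant $C$ such that, for every task set as in Section III-A and every fractional schedule $x$, there is an atomic schedule $\sigma$ that obeys all windows and satisfies*

$$\|A_\sigma-A_x\|_E\le C\,rl,\qquad \|A_\sigma-A_x\|_\infty\le C\,r\log_2^2 (2l).$$

*A randomized algorithm finds such a schedule in expected time polynomial in $m$ and $n$.*

We show below that Algorithm 1 changes the load of a two-start instance by a small function. That argument uses $r$ only as an upper bound on the rates. We first deduce the theorem from it.

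Let $2^J$ be the least power of two that is at least $m$. Round the distribution function of each task's start down to multiples of $2^{-J}$, and let $F_i$ be the change in that function. The task's load changes by

$$\sum_a F_i(a)\,\big(q_i(t-a)-q_i(t-a-1)\big),$$

and its cumulative load changes by $\sum_aF_i(a)q_i(t-a)$. Since $|F_i|\le2^{-J}$, the total changes over all tasks are at most $2r$ and $rL$ respectively.

Each task now consists of $2^J$ pieces of equal weight. For $j=J,\dots,1$, pair up the $2^j$ pieces of every task. Regard each pair as a two-start task of shape $2^{1-j}q_i$, and run Algorithm 1 on all pairs together. This leaves $2^{j-1}$ pieces per task, all at allowed starts. The rates in round $j$ are at most $2^{1-j}r$, so the errors form a geometric series whose sum is small. After the last round every task has one start. Since $L<2l$, the theorem follows. □

### C. Thinning the instance

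LEMMA 1: *In polynomial time the weights of a two-start instance can be changed, keeping each task's two weights nonnegative with sum 1, so that the following hold.*

*(i) Each task is either settled, meaning that one end has weight 1, or has one end marked light and the other heavy. No block contains more than 7 light ends.*

*(ii) For each $k$, the change $g_k$ in the weighted load of the ends lying in $B_k$ is small, and $\mathrm{tot}(g_k)=0$.*

Initially all tasks are active, and only active tasks have their weights changed. The *degree* of a block is the number of ends of active tasks in it. A block with degree in $[2^p,2^{p+1})$, where $p\ge3$, is in *phase* $p$. Degrees never increase, so a block enters each phase at most once.

When a block enters phase $p$, we divide its span into intervals called *cells*. The *variation* of an interval is the sum of the absolute load changes between consecutive slots inside it, taken over the block's currently active ends at full weight. The whole span has variation less than $2^{p+2}r$.

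First cut the span into $\min(2^{p-3},2L)$ equal intervals. Then scan each from left to right, and cut whenever adding the next slot would raise the current cell's variation above $32r$. Each additional cut accounts for more than $32r$ of variation, and these amounts are disjoint. There are therefore at most $2^{p-3}$ additional cuts and at most $2^{p-2}$ cells.

While active tasks remain, apply the first rule that is applicable:

1. If an active task has an end of weight 1, declare it settled and deactivate it.
2. If a block has degree between 1 and 7, deactivate every active task with an end there. For each such task, mark one end in this block light and its other end heavy.
3. Otherwise, move the weights along a line until one of them reaches 1. For every block of positive degree and every one of its cells, keep fixed the energy that the block's ends put into the cell.

In rule 3, every block of positive degree has degree at least 8. The number of linear conditions is at most a quarter of the total degree, which is half the number of active tasks. Each active task supplies one variable, so a nonzero direction exists. Rule 3 is always followed by rule 1, so there are linearly many iterations. Rule 2 applies to each block at most once, which proves (i).

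For (ii), let $g$ be the change in the load of one block's ends during phase $p$. It is a combination of their loads with coefficients in $[-1,1]$. On each cell, $g$ sums to zero and oscillates by at most $32r$. Hence $\mathrm{tot}(g)=0$ and $\|g\|_\infty\le32r$.

If $2^{p-3}\ge2L$, the cells are single slots and $g=0$. In each of the at most $\lambda$ other phases,

$$\|g\|_E\le 32r\cdot 2L/2^{p-3}.$$

Summing over the phases gives $\|g_k\|_E\le128rL$ and $\|g_k\|_\infty\le32r\lambda$. □

### D. Rounding the tasks of one block

A block may still contain arbitrarily many heavy ends. We must round their weights while controlling two things: their combined load, and their energy along every prefix of a given order.

Put task $i$ in *class* $c\in\{0,\dots,\lambda-1\}$ if $2^{c-1}<E_i/\max q_i\le2^c$. Then

$$E_i\le M_c,\qquad \max q_i\le \frac{2rE_i}{M_c},\qquad \sum_cM_c<2rL. \tag{1}$$

The next lemma is due to Aden-Ali [16]. We include its short proof.

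LEMMA 2: *For $j=1,2,3$, let $0\le P_j^+,P_j^-\le\frac13$ and $P_j^++P_j^-\ge\frac13$. There are jointly distributed $\delta_1,\delta_2,\delta_3\in\{-1,0,1\}$ with $\Pr(\delta_j=\pm1)=P_j^\pm$ whose sum is always $1$ or $-1$.*

Define $\tau\in[0,\frac12]$ by $\sum_j(P_j^++P_j^-)=1+2\tau$. The hypotheses give $\tau\le P_j^++P_j^-$ for each $j$. They also give $\sum_jP_j^+\ge2\tau$ and $\sum_jP_j^-\ge2\tau$.

The intervals $[\tau-\min(\tau,P_j^-),\ \min(\tau,P_j^+)]$ are therefore nonempty. Their lower ends sum to at most $2\tau$ and their upper ends to at least $\tau$. Choose $\rho_j$ in the $j$th interval with $\tau\le\sum_j\rho_j\le2\tau$.

Use an event of probability $\tau$ on which all three $\delta_j$ are nonzero and not all equal, and in which $\delta_j=1$ has mass $\rho_j$. This is possible because $\{y\in[0,1]^3:1\le\sum y_j\le2\}$ is the convex hull of the 0/1 vectors with one or two ones. The remaining masses $P_j^+-\rho_j$ and $P_j^--\tau+\rho_j$ are nonnegative and sum to $1-\tau$. Give them to the outcomes with exactly one nonzero entry. □

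LEMMA 3: *Let $h_1,\dots,h_d$ be the loads of tasks started in one block, in any given order, and let $z\in[0,1]^d$. In expected polynomial time we can find $Z\in\{0,1\}^d$ such that $\sum_i(Z_i-z_i)h_i$ is small and, for every class $c$ and every $j$,*

$$\Big|\sum_{i\le j,\ i\text{ in class }c}E_i(Z_i-z_i)\Big|\le25M_c. \tag{2}$$

We first find signs $\varepsilon_i=\pm1$ such that $\sum_i\varepsilon_ih_i$ is small and every prefix sum of $\varepsilon_iE_i$ within class $c$ has absolute value at most $24M_c$.

*Coordinates.* Let $S$ be the span of the block. For each level $p=0,\dots,\lambda-1$, divide $S$ into $2^p$ equal intervals. For such an interval $I$, let $\chi_I$ be $1$ on its left half, $-1$ on its right half and $0$ elsewhere. The Haar expansion of a function $h$ on $S$ is

$$h=\frac{\mathrm{tot}(h)}{2L}\mathbf 1_S+\sum_I\hat h(I)\chi_I,\qquad \hat h(I)=\frac{\langle h,\chi_I\rangle}{|I|}.$$

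The number $|\hat h(I)|$ is at most half the oscillation of $h$ on $I$. So on each level, $\sum_I|\hat h_i(I)|\le r$.

For $I$ on level $p$, set $\beta_I=12r\min(\lambda,2^{p/2})$. Summing over all levels gives

$$\sum_I\frac{|\hat h_i(I)|}{\beta_I}\le\frac1{12}\Big(1+\sum_{p\ge0}2^{-p/2}\Big)<\ln\frac32. \tag{3}$$

A *state* $X=(\xi,\eta)$ has a real coordinate $\xi_c$ for each class and a real coordinate $\eta_I$ for each interval. Task $i$ has a step vector $v_i$. Its entry is $E_i/M_c$ at the task's own class $c$, zero at the other classes, and $\hat h_i(I)$ at $I$. With $\phi(y)=\max(0,4-|y|)$, define the probability density

$$\pi(X)\ \propto\ \prod_c\phi(\xi_c)\ \prod_Ie^{-|\eta_I|/\beta_I}.$$

*The walk.* For $0\le w\le1$ and $|y|<4$,

$$\phi(y+w)+\phi(y-w)\ge8-2\max(|y|,w)\ge\tfrac32\phi(y).$$

A step $\pm v_i$ changes only one $\xi$-coordinate, and by at most 1. By (3), it multiplies the exponential part of $\pi$ by at least $2/3$. Hence at every state with $\pi(X)>0$,

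$$\pi(X+v_i)+\pi(X-v_i)\ge\pi(X). \tag{4}$$

At step $i$, let a walk move from $X$ to $X\pm v_i$ with probabilities

$$P^\pm=\tfrac13\min\{1,\ \pi(X\pm v_i)/\pi(X)\},$$

and otherwise stay. This preserves $\pi$ by detailed balance. By (4), $P^++P^-\ge\frac13$.

Start three walks $X_1,X_2,X_3$ from $\pi$. At step $i$, conditionally on the past, couple their moves $\delta_jv_i$ by Lemma 2, and set $\varepsilon_i=\delta_1+\delta_2+\delta_3$. Each walk keeps its own transition probabilities, so each has law $\pi$ at every step. Moreover,

$$\sum_{i\le j}\varepsilon_iv_i=\sum_{a=1}^3\big(X_a^{(j)}-X_a^{(0)}\big). \tag{5}$$

All $\xi$-coordinates stay in $(-4,4)$. So (5) gives the bound $24M_c$ for all prefixes simultaneously.

*The load.* Put $H(\eta)=\sum_I\eta_I\chi_I$. By (5), $\sum_i\varepsilon_ih_i$ is a constant function on $S$ plus six terms $\pm H(\eta)$, each with $\eta$ distributed as under $\pi$. The constant function is small, because $|\sum_i\varepsilon_iE_i|\le48rL$.

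Under $\pi$, the $\eta_I$ are independent Laplace variables of scale $\beta_I$. The expected maximum of $2^p$ standard exponential variables is at most $p+1$. On level $p$, the functions $\chi_I$ have disjoint supports, total zero, and $\|\chi_I\|_E=L2^{-p}$. Therefore

$$\mathbb E\|H\|_E\le\sum_{p\ge0}L2^{-p}\cdot12r2^{p/2}(p+1)=O(rL).$$

Each value $H(t)$ is a sum of $\lambda$ independent Laplace variables of scale at most $\beta=12r\lambda$. Thus $\mathbb E\,e^{\pm H(t)/(2\beta)}\le(4/3)^\lambda$. Summing over both signs and the $2^\lambda$ slots, Jensen's inequality gives

$$\mathbb E\|H\|_\infty\le2\beta\ln\big(2\,(8/3)^\lambda\big)=O(r\lambda^2).$$

By the triangle inequality and Markov's inequality, $\sum_i\varepsilon_ih_i$ is small with probability at least $1/2$. We test this and repeat until it holds.

*From signs to rounding.* Round $z$ down to multiples of $2^{-J}$, where $2^J\ge d$. This changes the load by a small function and each class-$c$ prefix by at most $M_c$. For $j=J,\dots,1$, find signs as above for the coordinates that are odd multiples of $2^{-j}$, and add $\varepsilon_i2^{-j}$ to them. The values stay in $[0,1]$ and end in $\{0,1\}$. Since $\sum_{j}2^{-j}<1$, both claims follow. □

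### E. Placing the remaining tasks

For an unsettled task $i$, let $z_i$ be the weight of its heavy end after Lemma 1. Let $h_i$ and $h_i'$ be its loads when started at its heavy and light ends.

The tasks with heavy end in $B_k$ form two *stars*. One contains those whose light end is in a block of index at least $k$, and the other contains the rest. Order each star by increasing distance from $k$ to the block of the light end.

Within each class $c$ of a star, the *tail* is the shortest final segment with $\sum E_iz_i\ge50M_c$. If no such segment exists, the tail is the whole class. A tail always has $\sum E_iz_i\le51M_c$. By (1), the function $\sum z_ih_i$ over all tails of a star has total $O(rL)$ and maximum $O(r\lambda)$. It is nonnegative, so it is small.

Set $Z_i=0$ on the tails, and obtain $Z_i$ for the rest of the star from Lemma 3. Then $\sum(Z_i-z_i)h_i$ over the whole star is small. Start the tasks with $Z_i=1$ at their heavy ends, and call those with $Z_i=0$ *loose*.

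The energy still owed to block $k$ is

$$\mu_k=\sum_{\text{heavy end in }B_k}E_i(z_i-Z_i)+\sum_{\text{light end in }B_k}E_i(1-z_i).$$

The *range* of task $i$ is the set of blocks from the one containing $a_i$ to the one containing $b_i$.

LEMMA 4: *We have $0\le\mu_k=O(rL)$. The energy of every loose task can be divided among the blocks of its range so that block $k$ receives exactly $\mu_k$.*

Consider one class $c$ of one star at $B_k$, and number its tasks $1,\dots,d$ in order. Put $\Delta_j=\sum_{i\le j}E_i(z_i-Z_i)$, with $\Delta_0=0$. Before the tail, $|\Delta_j|\le25M_c$ by (2). Along the tail, $\Delta_j$ is nondecreasing, and it rises by at least $50M_c$ unless the tail is the whole class. In both cases

$$\Delta_j\le\Delta_d\le76M_c\qquad(0\le j\le d).$$

In particular $\Delta_d\ge0$. Summing over classes and both stars, and adding at most 7 light ends, gives the bounds on $\mu_k$.

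List the following supplies in order: first $\Delta_d$ at block $k$, then $E_i(1-z_i)$ at the block of the light end of $i$, for $i=1,\dots,d$. Serve the demands $E_i(1-Z_i)$ from this list in order. The first $j$ demands total

$$\Delta_j+\sum_{i\le j}E_i(1-z_i)\ \le\ \Delta_d+\sum_{i\le j}E_i(1-z_i),$$

with equality for $j=d$. So all supplies are used. Task $j$ is served only from block $k$ and the light blocks of tasks $1,\dots,j$. By the ordering of the star, these blocks lie in its range. Over all stars and classes, the supplies at each block add up to that block's $\mu$. □

LEMMA 5: *Each loose task can be assigned whole to a block of its range, in polynomial time, so that the energies $e_k$ assigned to the blocks satisfy $0\le\sum_{j\le k}(e_j-\mu_j)\le rL$ for every $k$.*

Write $D_k=\sum_{j\le k}(e_j-\mu_j)$, and visit the blocks in increasing order. At block $k$, first assign every unassigned task whose range ends at $k$. Then, while $D_k<0$, take an unassigned task whose range has begun and, among these, ends earliest, and assign it to $k$. Such a task exists: by Lemma 4, the tasks whose ranges have begun carry energy at least $\sum_{j\le k}\mu_j$. Thus $D_k\ge0$.

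For the upper bound, fix $k$. If every task assigned so far has a range ending by $k$, Lemma 4 gives $D_k\le0$.

Otherwise, let $j\le k$ be the last block that received a task whose range ends after $k$. That task was assigned in the while loop, so the last assignment at $j$ was too, and $D_j\le rL$. When that task was chosen, no unassigned task had a range that began by $j$ and ended by $k$. Hence every task assigned to blocks $j+1,\dots,k$ has its whole range among those blocks. By Lemma 4 these tasks carry energy at most $\mu_{j+1}+\dots+\mu_k$. So $D_k\le D_j\le rL$. □

In particular, $e_k\le\mu_k+rL=O(rL)$. We now choose starts for the tasks assigned to block $k$, and let $w_k$ denote their total load.

At most 21 of them have their light end in $B_{k-1}\cup B_k\cup B_{k+1}$. Start these at their light ends. The range of any other task contains both $k$ and a block at least two away. So $[a_i,b_i]$ contains all of $B_{k-1}$ or all of $B_{k+1}$. Start the task at an independent uniform slot of such a block.

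In a fixed slot, the randomly started tasks contribute independent terms in $[0,r]$. Their sum $Y$ has mean at most $e_k/L=O(r)$, so

$$\mathbb E\,e^{Y/r}\le \exp\big((e-1)\,\mathbb EY/r\big)=O(1).$$

Only $4L$ slots are involved. By Markov's inequality and a union bound, $\|w_k\|_\infty=O(r\lambda)$ with probability at least $1/2$. We repeat, separately for each $k$, until this holds. Since $w_k\ge0$ and $\mathrm{tot}(w_k)=e_k$, the function $w_k$ is then small.

It remains to add up the errors. The final load minus the load of the two-start instance is $\sum_kG_k$, where

$$G_k=g_k+\sum_{\text{heavy end in }B_k}(Z_i-z_i)h_i-\sum_{\text{light end in }B_k}(1-z_i)h_i'+w_k .$$

All four terms are small. The function $G_k$ is supported on $B_{k-1}\cup\dots\cup B_{k+2}$, and $\mathrm{tot}(G_k)=e_k-\mu_k$.

Fix a slot in block $K$. Only the four functions $G_{K-2},\dots,G_{K+1}$ can be nonzero there, so the error in that slot is $O(r\lambda^2)$. These four contribute $O(rL)$ to the cumulative error. The earlier functions contribute their totals, which add up to $D_{K-3}\in[0,rL]$, and the later ones contribute nothing. Hence $\sum_kG_k$ is small. This completes the analysis of Algorithm 1 and the proof of Theorem 1. □

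## IV. Energy Management with Storage and HVC

We return to the mixed problem, for one home or for several homes behind a common meter. We use Newtonian heat exchange, as in [1], but assume a constant cooling efficiency. The A/C of home $h$ draws $u_h(t)\in[0,U_h]$. Starting from a given temperature, the room follows

$$T_h(t+1)=T_h(t)+\theta_h\big(T_{ext}(t)-T_h(t)\big)-\kappa_hu_h(t),$$

where $0\le\theta_h\le1$ and $\kappa_h>0$. Comfort requires $T_h(t)$ to lie in a given interval in every slot. For nonnegative prices $Prc(t)$, the peak cost of a plan is

$$\max_t\ Prc(t)\Big(A_x(t)+\sum_hu_h(t)\Big).$$

Assume the problem is feasible. Let $\Phi^*$ be the minimum over atomic schedules and $\Phi_{LP}$ the minimum over fractional schedules, both without a battery. The second is a linear program, and $\Phi_{LP}\le\Phi^*$.

With $C$ from Theorem 1, put

$$W=2Crl,\qquad R=Cr\log_2^2(2l),\qquad Q=\sum_h\frac1{\kappa_h},\qquad \omega_h=\frac1{\kappa_hQ}.$$

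Here $Q$ is the energy needed to cool all the homes by one degree, and $\sum_h\omega_h=1$.

**Algorithm 2** Buffered scheduling

1. Compute a fractional plan $(x,u)$.
2. Round $x$ to $\sigma$ by Theorem 1, and put $g=A_\sigma-A_x$.
3. In slot $t$, either draw $g(t)$ from a battery, or replace each $u_h(t)$ by $u_h(t)-\omega_hg(t)$.

THEOREM 2: *Let $(x,u)$ be any feasible fractional plan. Under either condition below, Algorithm 2 runs every task atomically within its window, and the metered load equals that of $(x,u)$ in every slot.*

*(a) There is a lossless battery of capacity $W$ and power limit $R$, initially half full. Then all temperatures are unchanged and the battery ends half full. In particular, peak cost $\Phi_{LP}\le\Phi^*$ is attained in expected polynomial time.*

*(b) There is no battery, but the plan keeps the reserve $\omega_hR\le u_h(t)\le U_h-\omega_hR$ for all $h$ and $t$. Then every temperature stays within $W/Q$ of its planned value.*

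In both cases step 3 cancels $g$ at the meter.

In (a), the charge after slot $t$ is $W/2-\sum_{s\le t}g(s)$. By Theorem 1 this lies in $[0,W]$, and $|g(t)|\le R$. Both schedules use the same total energy, so the final charge is $W/2$. Taking an optimal fractional plan gives the last claim.

In (b), the reserve keeps each new control in $[0,U_h]$. The temperature of home $h$ after slot $t$ changes by

$$\frac1Q\sum_{s\le t}(1-\theta_h)^{t-s}g(s).$$

The weights are nonnegative, nondecreasing in $s$, and end at 1. The sum is therefore a convex combination of sums of $g$ over intervals ending at $t$. Each of those has absolute value at most $2\|g\|_E\le W$. □

Because the whole metered profile is reproduced, so is every function of it, including the total bill and the energy peak. The rounding in (a) leaves the continuous devices untouched. It therefore applies equally to a plan made with a nonlinear A/C model or an existing battery.

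In (b), the reserve is a linear constraint that can be added in step 1. For $N$ identical homes, both the reserve per home and the temperature deviation decrease as $1/N$, however many appliances the homes own.

## V. Lower Bounds

The following bounds use only rectangular tasks, so they hold in the appliance model of [1]. Part (b) adapts the nested windows behind the integrality gap of [2].

THEOREM 3: *(a) For all $r$ and $l$, some fractional schedule $x$ has $\|A_\sigma-A_x\|_E\ge rl/4$ for every atomic $\sigma$.*

*(b) If $l$ is a power of 4, some fractional schedule $x$ has $\|A_\sigma-A_x\|_\infty\ge\frac r2\log_4(4l)$ for every atomic $\sigma$.*

*(c) Fix $r=1$, any $l$ divisible by 3, and a battery of capacity $W'<rl/3$, with any power limit and initial charge. It is NP-hard to find an atomic schedule and battery plan with peak cost at most $\Phi^*$. This holds with unit prices and no HVC.*

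For (a), take one task with a window of $2l$ slots, and give weight $1/2$ to each extreme start. The fractional load is $r/2$ throughout. Suppose the task starts after $s$ idle slots. The cumulative error is $-rs/2$ just before it starts and $r(l-s)/2$ when it finishes. These values differ by $rl/2$.

For (b), let $l=4^K$ and $n=2l$. For each $j=0,\dots,K$, divide the horizon into windows of length $2\cdot4^j$. Give each window one task of length $4^j$ and rate $r$, with weight $1/2$ on each extreme start. The fractional load is $(K+1)r/2$ everywhere.

For $j\ge1$, any $4^j$ consecutive slots contain a whole window of level $j-1$. So every atomic schedule has $K+1$ nested runs, and some slot has load at least $(K+1)r$.

For (c), we use a theorem of Elffers and de Weerdt [18]. It is strongly NP-complete to decide whether jobs of lengths 2 and 3, with integer release times and deadlines, can be scheduled without preemption on one machine. Multiply all times in such an instance by $\Lambda=l/3$, and give every job rate 1. If the instance is feasible, then $\Phi^*=1$.

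Conversely, suppose that a schedule with the battery has metered load at most 1. In any interval $I$, the tasks consume at most $|I|+W'<|I|+\Lambda$. No run can contain another, since that would give an excess of at least $2\Lambda$. So the tasks start and finish in the same order. Number them in this order.

Now run them in this order on one machine, each as early as its release time and its predecessor allow. Task $k$ completes at the release time of some task $j\le k$ plus $l_j+\dots+l_k$. In the battery schedule, tasks $j,\dots,k$ all ran between the release time of $j$ and the deadline of $k$. Their total length therefore exceeds the length of that interval by less than $\Lambda$.

Hence task $k$ is late by less than $\Lambda$ on the machine. Its completion time and its deadline are both multiples of $\Lambda$, so it is not late at all. The original instance is thus feasible.

It follows that a plan of peak cost at most $\Phi^*$ has peak at most 1 exactly when the instance is feasible. □

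## VI. Conclusion

For shiftable tasks known in advance, storage of order $rl$ is necessary and sufficient to execute every fractional plan atomically. The amount does not depend on the population, the horizon, the time resolution or the prices. With such a lossless buffer, the mixed appliance and linear HVC problem reduces to a linear program followed by rounding.

Several questions remain. Our constant $C$ is large and we have not optimized it, so the theorem gives the order of the storage and not a practical size. The required power lies between $\Omega(r\log l)$ and $O(r\log^2 2l)$. We do not know whether $rl$ can be replaced by $\max_iE_i$ for rectangular tasks, or whether the peak can replace the total rise for arbitrary shapes. The case in which tasks arrive online is also open.
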